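# Periodic orbits of relay feedback systems: a counterexample for non-sliding orbits, and a short existence proof when the Poincaré map is continuous

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Rabi (arXiv:2306.03394) concerns stable rational plants with relative degree one, positive DC gain, and an odd number of positive real zeros. It asserts that every such plant has a non-sliding periodic orbit under ideal relay feedback. We show that this is false, even for plants with real poles and a single right half plane zero. We then give a short proof of a corrected statement: if the Poincaré map is continuous on a specified compact convex set, then a symmetric, unimodal periodic orbit exists. Within the above class, this hypothesis holds for second order plants, for third order plants with real poles, and for plants of any order with simple real poles that pass a sign test. Periodic solutions that slide are not treated.

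**Index Terms.** Relay feedback, periodic orbit, Poincaré map, grazing, fixed point theorem, rotation number.

## I. Introduction

A relay auto-tuner [2] closes a loop around an unknown plant through a relay, and estimates the plant's parameters from the resulting oscillation. It is therefore useful to know for which plants this relay feedback system (RFS) has a periodic orbit.

### A. Previous results on relay oscillations

Åström [3] gave state space conditions for a symmetric orbit that is *unimodal*, meaning that it has two switches per period. Stable second order plants with positive DC gain and a positive zero have such an orbit [4], [5]. Megretski [6] and Gonçalves, Megretski and Dahleh [7] gave sufficient conditions for global stability. The approach through fixed points of switching maps appears in [8], [9].

Rabi introduced the class of BRL-URF plants, recalled in Section II, and stated the following.

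> **Claim** ([1, Theorem 2]). Every BRL-URF plant has a periodic orbit under relay feedback.

Sliding solutions are excluded in [1, Section II-B], and the proof there concludes with an orbit that has finitely many switches per period. That proof applies Brouwer's theorem to a high iterate of the Poincaré map, after arguing that this map is analytic.

Work on related systems gives reasons for caution. Seidman [10] studied periodicity for systems of thermostat type, where tangential contact with a switching surface obstructs existence arguments. Szczechla [11] obtains periodic *quasisolutions* of such systems, which may pass a switching surface without switching. Discontinuous increasing maps can have irrational rotation numbers, as in the neuron model of Nagumo and Sato [12] and the analysis of Keener [13]. Fernandes and Pires [14] constructed a switched server system with no periodic orbit.

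### B. Results of this paper

This work set out to simplify the proof of the Claim. That cannot be done at full strength, because the Claim is false.

Section III locates the error in [1]: the Poincaré map need not be continuous.

Section IV assumes continuity and proves existence in a few lines (Theorem 1). Using the reachable set in place of a Euclidean ball removes the excursion bounds, the dwell time bound and the high iterate used in [1]. It also yields a symmetric, unimodal orbit. Corollary 1 verifies continuity for three classes of plants.

Section V shows that the added hypothesis cannot simply be dropped. Theorem 2 gives BRL-URF plants with no non-sliding periodic orbit, of any period or symmetry. The mechanism is that of [12], [13], and the proof adapts the usual invariant cone argument and the counting argument for balanced sequences [15]. The contribution here is to realize that mechanism with a rational BRL-URF plant, while controlling all of its possible non-sliding periodic orbits.

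## II. Preliminaries

### A. Relay characteristic

The relay is ideal: $\operatorname{sign}(y)=\{y/|y|\}$ for $y\ne0$, and $\operatorname{sign}(0)=[-1,1]$.

### B. The BRL-URF plants

**Definition 1** ([1]). The plant
$$G(s)=\frac{b_{n-1}s^{n-1}+\dots+b_0}{s^n+a_{n-1}s^{n-1}+\dots+a_0}$$
is *BRL-URF* (bounded and restless under relay feedback) if its denominator is Hurwitz, $b_{n-1}\neq0$, $G(0)>0$, and the number of its positive real zeros is odd.

Zeros are counted with multiplicity. Given the other conditions, the last one says that $b_{n-1}<0$.

### C. The state space realization

Let $(A,B,C)$ be the observer canonical realization, and put $\beta=-CB=-b_{n-1}>0$. The RFS is
$$\dot x=Ax-Bv,\qquad y=Cx,\qquad v\in\operatorname{sign}(y). \tag{1}$$
Here $x$ is absolutely continuous, $v$ is measurable, and (1) holds almost everywhere.

A solution *slides* if $y$ vanishes throughout an interval of positive length. As in [1], a *periodic orbit* means a periodic solution that does not slide. At a tangential contact with the hyperplane $Cx=0$, we allow the relay either to switch or to keep its value.

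**Lemma 1.** On a periodic orbit of a BRL-URF plant, $v$ agrees almost everywhere with a nonconstant periodic function that takes the values $\pm1$ and has finitely many switches per period.

*Proof.* We have $\dot y=q+\beta v$, where $q=CAx$ is continuous. If $y(t_0)=0$ and $|q(t_0)|<\beta$, then $|y|$ is nondecreasing near $t_0$, so the solution slides just before $t_0$. Hence $|q|\ge\beta$ at every zero of $y$.

Take a zero with $q\geq\beta$, the other case being symmetric, and an open interval around it on which $q>0$. In this interval, once $y$ is positive it stays positive, with $v=1$. Before that, $v=-1$ almost everywhere. Indeed, at almost every zero of $y$ we have $\dot y=0$, and so $v=-q/\beta\le-1$. Thus $v$ switches at most once in the interval. Away from the zeros of $y$ it is locally constant, so the switches are locally finite.

The function $v$ is periodic because $Bv=Ax-\dot x$. If it were constant, then $x=A^{-1}Bv$, and $y=-G(0)v$ would have the wrong sign. ∎

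### D. Exit times and exit maps

Let $x_\xi$ solve $\dot x=Ax-B$ with $x(0)=\xi$, and let $y_\xi=Cx_\xi$. The first exit time and the Poincaré map are
$$\tau_+(\xi)=\inf\{t>0:y_\xi(t)<0\},\qquad P(\xi)=-x_\xi(\tau_+(\xi)).$$
The exit time is finite, because $y_\xi(t)\to-G(0)<0$. In the notation of [1], $P^k=-\psi_+(\,\cdot\,;k)$.

## III. The Poincaré map need not be continuous

Theorem 1 of [1] states that every crossing of $Cx=0$ is transversal. Its second corollary states that the exit time and exit map are analytic on that hyperplane. Both statements fail.

**Example 1.** Consider the BRL-URF plant
$$G(s)=\frac{24-s^3}{(s+1)(s+2)(s+3)(s+4)},$$
and write $z=e^{-t}$. By observability, $\xi\mapsto y_\xi$ is an affine bijection onto the polynomials in $z$ with degree at most four and constant term $-1$.

The output $(2z-1)^3$ crosses zero with zero slope, so crossings need not be transversal. Next consider the outputs
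$$(1-z)\left[(2z-1)^2(3z-1)-\delta z\right],\qquad\delta\ge0,$$
all of which vanish at $t=0$. For $\delta=0$, the output touches zero at $t=\ln2$ and exits at $t=\ln3$. For $\delta>0$ it exits before $\ln 2$, at a time that tends to $\ln2$ as $\delta\downarrow0$. So $\tau_+$ is discontinuous. So is $P$, because for $\delta=0$ the output slopes, and hence the states, differ at times $\ln2$ and $\ln3$.

## IV. A periodic orbit exists if the Poincaré map is continuous

### A. An invariant convex set

Let $\mathcal R$ be the closure of the reachable set
$$\left\{\int_0^\infty e^{As}Bw(s)\,ds:\ w\text{ measurable},\ |w|\le1\right\},$$
and let
$$\mathcal D=\{x\in\mathcal R:\ Cx=0,\ CAx\ge\beta\}.$$

**Lemma 2.** For a BRL-URF plant, $\mathcal D$ is nonempty, compact and convex. Moreover, $\tau_+>0$ on $\mathcal D$, and $P(\mathcal D)\subset\mathcal D$.

*Proof.* The set $\mathcal R$ is compact, convex and symmetric about $0$. It is forward invariant for $\dot x=Ax-B$, because flowing for time $t$ shifts $w$ to the right by $t$ and inserts the value $-1$ on $[0,t]$.

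Let $\xi\in\mathcal D\cup\{0\}$. Then $y_\xi(0)=0$ and $\dot y_\xi(0)=CA\xi+\beta>0$, so $\tau_+(\xi)>0$. The exit point $x\in\mathcal R$ satisfies $Cx=0$ and $CAx+\beta\le0$. Hence $P(\xi)=-x\in\mathcal D$. In particular, $P(0)\in\mathcal D$. ∎

### B. Brouwer's fixed point

**Theorem 1.** Let the plant be BRL-URF. If $P^k$ is continuous on $\mathcal D$ for some $k\ge1$, then the RFS has a periodic orbit with at most $2k$ switches per period. If $P$ is continuous on $\mathcal D$, then the RFS has a symmetric, unimodal periodic orbit.

*Proof.* By Brouwer's theorem, a continuous self-map of a nonempty compact convex subset of $\mathbb R^n$ has a fixed point. So $P^k(\xi)=\xi$ for some $\xi\in\mathcal D$.

Start at $\xi$ with $v=1$, and switch at each exit time. This solution does not slide, since each piece of its output is a nonzero analytic function. After the $j$th switch, the state is $(-1)^jP^j(\xi)$ and $v=(-1)^j$. So the solution closes after $2k$ switches. For $k=1$ it satisfies $x(t+\tau_+(\xi))=-x(t)$. ∎

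### C. Plants with a continuous Poincaré map

We use two classical bounds on real zeros, counted with multiplicity [16, Part V, Problems 75 and 77].

- A nonzero solution of a homogeneous linear ODE of order $m$, with constant coefficients and real characteristic roots, has at most $m-1$ real zeros.
- A nonzero real sum $\sum_i r_ie^{-\mu_it}$, with increasing real $\mu_i$, has no more real zeros than the sequence $(r_i)$ has sign changes.

**Corollary 1.** A BRL-URF plant has a symmetric, unimodal periodic orbit in each of the following cases.

(a) Its order is two.

(b) Its order is three and its poles are real.

(c) Its step response is $r_0+\sum_{i=1}^nr_ie^{-\mu_it}$, with $0<\mu_1<\dots<\mu_n$, and $(r_0,\dots,r_n)$ has at most three sign changes.

Case (a) is known [4], [5].

*Proof.* Let $\xi\in\mathcal D$. We first show that $y_\xi>0$ on $(0,\tau_+(\xi))$. A zero in this interval would be a local minimum, and so a multiple zero. Together with the two endpoints, it would give $y_\xi$ at least four zeros.

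For real poles and $n\le3$, the first bound excludes this. For $n=2$ with nonreal poles, $y_\xi+G(0)$ is a damped sinusoid, so every local minimum of $y_\xi$ is negative. In case (c), the definition of $\mathcal R$ gives
$$y_\xi(t)=-r_0-\sum_{i=1}^n r_i(1+w_i)e^{-\mu_it},\qquad |w_i|\le1,$$
where $w_i$ is a limit of averages $\mu_i\int_0^\infty e^{-\mu_is}w(s)\,ds$. The second bound then allows only three zeros.

Now fix a small $\epsilon>0$. For $\xi'\in\mathcal D$ close to $\xi$, the output $y_{\xi'}$ increases from zero on $[0,\epsilon]$, is positive on $[\epsilon,\tau_+(\xi)-\epsilon]$, and is negative at some time before $\tau_+(\xi)+\epsilon$. Hence $\tau_+$ and $P$ are continuous on $\mathcal D$, and Theorem 1 applies. ∎

## V. A periodic orbit need not exist

We construct plants $G_c$ with DC gain $c\in[5,15]$. On any periodic orbit, each interval between switches is either short or long. The proportion of long intervals turns out to depend only on $c$, and to vary continuously from $1$ to $0$. Where it is irrational, no periodic orbit is possible.

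### A. Construction of the plants

Call the numbers in $[20,21]$ *short* and those in $[23,24]$ *long*. Let $J$ be the union of these two intervals, and define
$$p(t)=\begin{cases}t-19,&t\text{ short},\\ t-25,&t\text{ long}.\end{cases}$$
The function $p$ increases on each interval, but it ranks every long number below every short one. Also,
$$|t-t'|\le2\,|p(t)-p(t')|\qquad(t,t'\in J). \tag{2}$$

Fix any $C^1$ function $F:[0,\infty)\to\mathbb R$ with these properties:

- **(F1)** $F=20$ on $[19,20]\cup[21,23]$, $\ \min_{[20,21]}F=10$, and $F(24)=0$.
- **(F2)** $F(t)$ equals $38-t$ on $[40,42]$, $\ 44-t$ on $[43,45]$, and $50-t$ on $[46,48]$.
- **(F3)** $|F|\le9/2$ on $[24,\infty)$, and $F=0$ on $[50,\infty)$.

Property (F2) says that
$$F(t+t')=-p(t)-p(t')\qquad(t,t'\in J). \tag{3}$$

Put $\Lambda=1+2\max|F'|$ and $\theta=1/(4\Lambda)$. Fix a positive integer $N$ such that
$$\sum_{j\ge1}j\,\theta^{-j}e^{-19Nj}\le\tfrac14. \tag{4}$$

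The function $e^{Nt}F'(t)$ vanishes for large $t$, so it is a continuous function of $e^{-t}\in[0,1]$. By Weierstrass's theorem, some polynomial $Q(e^{-t})$ approximates it uniformly to within $1/4$. Set
$$f(t)=-\int_t^\infty e^{-Ns}Q(e^{-s})\,ds.$$
Then $f$ is a finite linear combination of $e^{-Nt},e^{-(N+1)t},\dots$, and
$$|f-F|+|f'-F'|\le\tfrac12e^{-Nt}\qquad(t\ge0).$$

Finally, for a large number $\lambda$, put $K=\lambda^2e^{19\lambda}$ and
$$\phi_c(t)=f(t)+\bigl(2c-f(0)+Kt\bigr)e^{-\lambda t}. \tag{5}$$
Let $G_c$ be the plant with step response $c-\phi_c(t)/2$. This response starts at zero, because $\phi_c(0)=2c$.

Below, the constants in $O(\cdot)$ may depend on $f$, but not on $\lambda$, on $c$, or on any orbit. We fix one $\lambda$ that is large enough for (6), (7) and Lemmas 3 and 4, for all $c\in[5,15]$.

For large $\lambda$, the second term of (5) is positive when $t\ge19$. When $t\ge20$, this term and its derivative are $O(\lambda^3te^{-\lambda t/20})$, because $t-19\ge t/20$. So for large $\lambda$,
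$$\phi_c\ge F-e^{-Nt}\qquad(t\ge19), \tag{6}$$
$$|\phi_c-F|+|\phi_c'-F'|\le e^{-Nt}\qquad(t\ge20). \tag{7}$$

**Lemma 3.** For large $\lambda$, each $G_c$ is BRL-URF, has only real poles, and has exactly one zero in the closed right half plane.

*Proof.* With $\hat f$ the Laplace transform of $f$,
$$2G_c(s)=\bigl[f(0)-s\hat f(s)\bigr]+\frac{(2c-f(0))\lambda}{s+\lambda}-\frac{Ks}{(s+\lambda)^2}.$$
The bracket is strictly proper and rational, with real poles in $(-\infty,-1]$. So $G_c$ is strictly proper and stable, its poles are real, and $G_c(0)=c>0$.

On the half plane $\operatorname{Re}s\ge-1/2$,
$$2(s+\lambda)^2G_c(s)=-Ks+O\bigl(\lambda^2(1+|s|)\bigr).$$
For large $\lambda$, the error is less than $K|s|/2$ in modulus whenever $|s|\ge1/2$. Letting $s\to+\infty$ shows that the relative degree is one, and that $G_c(s)<0$ for large real $s$. So $G_c$ has a positive real zero. By Rouché's theorem on the regions $\{\operatorname{Re}s>-1/2,\ |s|<R\}$, this zero is simple and is the only one with $\operatorname{Re}s>-1/2$. ∎

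### B. Inter-switch intervals are short or long

Let $\tau=(\tau_k)_{k\in\mathbb Z}$ be a sequence of positive numbers bounded away from zero. Put $\sigma_{k,0}=0$ and $\sigma_{k,j}=\tau_{k-1}+\dots+\tau_{k-j}$, and define
$$Y_k(t)=-c+\sum_{j\ge0}(-1)^j\phi_c(t+\sigma_{k,j})\qquad(t\ge0). \tag{8}$$
This series and its termwise derivative converge uniformly. Note that $Y_k$ involves only the terms $\tau_i$ with $i<k$.

Suppose that $G_c$ has a periodic orbit. By Lemma 1, we can list its switching instants as $(t_k)_{k\in\mathbb Z}$. Let $\tau_k=t_{k+1}-t_k$, and let $v_k$ be the relay value on $(t_k,t_{k+1})$. Since the orbit is bounded and the plant is stable,
$$y(t)=\tfrac12\int_{-\infty}^t\phi_c'(t-s)\,v(s)\,ds.$$
Integrating between successive switches, and using $\phi_c(0)=2c$, gives $v_k\,y(t_k+t)=Y_k(t)$ for $0\le t\le\tau_k$. Therefore
$$Y_k\ge0\ \text{ on }[0,\tau_k],\qquad Y_k(0)=Y_k(\tau_k)=0. \tag{9}$$

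**Lemma 4.** For large $\lambda$, every periodic orbit of every $G_c$ has $\tau_k>19$ for all $k$.

*Proof.* Let $W(t)=-c+\sum_{j\ge0}(-1)^jf(t+\sigma_{k,j})$. Pairing consecutive terms shows that $|W|$ and $|W'|$ are at most
$$M=15+\int_0^\infty\bigl(|f'|+|f''|\bigr)\,dt,$$
whatever the switching instants are. By (5), (8) and $Y_k(0)=0$, there is a number $\gamma$ such that
$$Y_k(t)=W(t)+\bigl(\gamma t-W(0)\bigr)e^{-\lambda t}.$$

By (9), $Y_{k-1}'(\tau_{k-1})\le0$. Differentiating (8) therefore gives
$$Y_k'(0)=\phi_c'(0)-Y_{k-1}'(\tau_{k-1})\ge\phi_c'(0)=K+O(\lambda).$$
On the other hand, $Y_k'(0)=\gamma+W'(0)+\lambda W(0)=\gamma+O(\lambda)$. So $\gamma\ge K/2$ for large $\lambda$. For $0<t\le19$ and large $\lambda$, it follows that
$$Y_k(t)=\bigl[W(t)-W(0)\bigr]+W(0)\bigl(1-e^{-\lambda t}\bigr)+\gamma te^{-\lambda t}\ \ge\ t\left(\tfrac12\lambda^2-M-\lambda M\right)>0.$$
Since $Y_k(\tau_k)=0$, we get $\tau_k>19$. ∎

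**Lemma 5.** Let $\tau$ be any sequence with $\tau_i\ge19$ for all $i<k$. Then:

(i) $Y_k>0$ on $[19,20]\cup[21,23]$, and $Y_k(24)<0$.

(ii) If $c=5$, then $Y_k>0$ on $[20,21]$. If $c=15$, then $Y_k<0$ somewhere in $[20,21]$.

(iii) $|Y_k'|\le\Lambda$ on $[20,24]$.

*Proof.* For $t\ge19$, the $j$th argument in (8) is at least $19(j+1)$. Replace $\phi_c$ by $F$ in that series. By (F3), the term $j=1$ is then at most $9/2$ in modulus, and the later terms vanish. By (4), the error bounds in (6) and (7) add up to at most $1/4$. Hence
$$Y_k(t)>F(t)-c-5\quad(t\ge19),\qquad Y_k(t)<F(t)-c+5\quad(t\ge20).$$
Now (F1) gives (i) and (ii). The same replacement in the differentiated series gives $|Y_k'|\le2\max|F'|+1/4$ for $t\ge20$, which proves (iii). ∎

**Definition 2.** A sequence $\tau\in J^{\mathbb Z}$ is *$c$-admissible* if, for every $k$,
$$Y_k\ge0\ \text{ on }[20,\tau_k],\qquad Y_k(\tau_k)=0. \tag{10}$$

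By (9), Lemma 4 and Lemma 5(i), the inter-switch intervals of any periodic orbit of $G_c$ form a periodic $c$-admissible sequence.

### C. All admissible sequences have the same proportion of long intervals

Let $\ell_m(\tau)$ be the number of long terms among $\tau_1,\dots,\tau_m$.

**Lemma 6.** If $\tau$ and $\tilde\tau$ are both $c$-admissible, then $|\ell_m(\tau)-\ell_m(\tilde\tau)|\le1$ for every $m$.

*Proof.* Let $Y_k$ and $\tilde Y_k$ be the corresponding functions (8). Put
$$d_k=p(\tilde\tau_k)-p(\tau_k),\qquad \Delta_k=\max_{i\ge0}\theta^i|d_{k-i}|.$$
The maximum is attained, because $(d_k)$ is bounded and $\theta<1$.

*Step 1: Comparing the two outputs.* For $t\in J$, expand $\tilde Y_{k+1}(t)-Y_{k+1}(t)$ using (8), and write $\phi_c=F+(\phi_c-F)$. By (3) and (F3), the part coming from $F$ is exactly $d_k$.

By (2), the two $j$th arguments differ by at most $2j\theta^{-j}\Delta_k$. Between them, $|\phi_c'-F'|\le e^{-19Nj}$ by (7). So by (4), the part coming from $\phi_c-F$ is at most $\Delta_k/2$ in modulus. Taking $t=\tilde\tau_{k+1}$, where $\tilde Y_{k+1}$ vanishes, we obtain
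$$\bigl|Y_{k+1}(\tilde\tau_{k+1})+d_k\bigr|\le\tfrac12\Delta_k. \tag{11}$$

*Step 2: Showing that $\Delta_k=|d_k|$ for all $k$.* Suppose that this equality holds at an index $k$. By (11), (10), Lemma 5(iii) and (2),
$$\tfrac12|d_k|\le\bigl|Y_{k+1}(\tilde\tau_{k+1})-Y_{k+1}(\tau_{k+1})\bigr|\le2\Lambda|d_{k+1}|.$$
Thus $|d_{k+1}|\ge\theta\Delta_k$, and so
$$\Delta_{k+1}=\max\{|d_{k+1}|,\theta\Delta_k\}=|d_{k+1}|.$$
The equality therefore propagates forwards.

Now let $k$ be arbitrary, and choose $i$ with $\Delta_k=\theta^i|d_{k-i}|$. Since $\theta^i\Delta_{k-i}\le\Delta_k$, the equality holds at $k-i$. Hence it holds at $k$.

*Step 3: Showing that disagreements alternate.* If $d_k>0$, then (11) and Step 2 give $Y_{k+1}(\tilde\tau_{k+1})<0$. By (10),
$$d_k>0\quad\Longrightarrow\quad\tilde\tau_{k+1}>\tau_{k+1}. \tag{12}$$

Call $k$ a *disagreement* if exactly one of $\tau_k,\tilde\tau_k$ is long. Suppose that $\tau_k$ is long and $\tilde\tau_k$ is short. Then $d_k>0$, so $\tilde\tau_{k+1}>\tau_{k+1}$. If $k+1$ is not a disagreement, then $d_{k+1}>0$, and (12) applies again. Continuing in this way, we see that at the next disagreement, if there is one, the long term belongs to $\tilde\tau$.

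The same holds with the two sequences exchanged. So the nonzero contributions to $\ell_m(\tau)-\ell_m(\tilde\tau)$ alternate between $+1$ and $-1$. ∎

**Lemma 7.** There is a continuous function $\rho:[5,15]\to[0,1]$, with $\rho(5)=1$ and $\rho(15)=0$, such that every $c$-admissible sequence satisfies
$$\left|\frac{\ell_m(\tau)}m-\rho(c)\right|\le\frac1m\qquad(m\ge1). \tag{13}$$

*Proof.* Give $J^{\mathbb Z}$ the product topology, in which it is compact and metrizable. By uniform convergence, $Y_k(t)$ is jointly continuous in $(c,\tau,t)$. So for each $k$, condition (10) defines a closed subset of $[5,15]\times J^{\mathbb Z}$.

*Step 1: Admissible sequences exist for every $c$.* Set $\tau_k=20$ for $k<-m$. For $k\ge-m$, recursively let $\tau_k$ be the first zero of $Y_k$ in $[20,24]$. By Lemma 5(i), this zero exists, lies in $J$, and satisfies (10). Any limit point of these sequences as $m\to\infty$ is $c$-admissible.

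*Step 2: Defining $\rho$.* Let $\tau$ be $c$-admissible. Its shifts are also $c$-admissible. Cut its first $mr$ terms into $r$ blocks of length $m$, and apply Lemma 6 to each block. This gives
$$\left|\frac{\ell_{mr}(\tau)}{mr}-\frac{\ell_m(\tau)}m\right|\le\frac1m.$$
Exchanging $m$ and $r$, and combining the two bounds, gives
$$\left|\frac{\ell_m(\tau)}m-\frac{\ell_r(\tau)}r\right|\le\frac1m+\frac1r.$$
So $\ell_r(\tau)/r$ converges, and its limit satisfies (13). By Lemma 6, this limit $\rho(c)$ is the same for all $c$-admissible sequences. By Lemma 5(ii), all terms are long when $c=5$, and all are short when $c=15$.

*Step 3: Continuity.* Let $c_i\to c$, and choose $c_i$-admissible sequences $\tau^{(i)}$. Every subsequence has a further subsequence along which $\tau^{(i)}$ converges to a $c$-admissible sequence $\tau$. Since $\ell_m$ is locally constant on $J^{\mathbb Z}$, eventually $\ell_m(\tau^{(i)})=\ell_m(\tau)$ along that subsequence. Then (13) gives $|\rho(c_i)-\rho(c)|\le2/m$. As $m$ is arbitrary, $\rho(c_i)\to\rho(c)$. ∎

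### D. An irrational proportion rules out periodic orbits

**Theorem 2.** There are BRL-URF plants, with only real poles and exactly one zero in the closed right half plane, for which the RFS (1) has no non-sliding periodic solution. In particular, Theorem 2 of [1] is false.

*Proof.* By Lemma 7 and the intermediate value theorem, $\rho(c)$ is irrational for uncountably many $c\in[5,15]$. Fix one such $c$. By Lemma 3, the plant $G_c$ has the stated properties.

A periodic orbit of $G_c$ would give a $c$-admissible sequence $\tau$ of some period $m$. Then (13) would force $\rho(c)=\ell_m(\tau)/m$, which is rational. ∎

By Lemma 2, these systems still have bounded non-sliding solutions that switch forever. By Theorem 1, no iterate of their Poincaré map is continuous on $\mathcal D$.

The construction does not determine the least order of a counterexample, nor whether the Claim holds for generic plants. It also leaves open the different question of whether every BRL-URF plant has a nonconstant periodic solution once sliding is permitted.
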